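\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\rL}{\mathrm{L}}

\begin{document}
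\title[The numerical radius by completing the square]
{The semidefinite characterizations of the numerical radius and its dual norm by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15A60, 15A69, 47A12, 68Q25, 90C22}
\keywords{Numerical radius, dual norm, Ando's theorem, semidefinite programming, Cauchy--Schwarz inequality.}

\begin{abstract}
We give a short proof of the semidefinite programming formulas for the numerical radius of a matrix and for its dual norm. An optimal block matrix for the first formula is built by induction on the dimension, with one square completed at each step. The induction uses only compactness of the sphere and the Cauchy--Schwarz inequality. A trace computation then gives the second formula. We also recover the consequences drawn by Friedland and Li for polynomial time computation and for real $2\times m\times n$ tensors.
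\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Write $\rH_n$ for the hermitian matrices in $\C^{n\times n}$, and $A\succeq B$ when $A-B$ is positive semidefinite. Vectors carry the Euclidean norm. The largest singular value of a matrix $C$ is denoted by $\|C\|$, the sum of its singular values by $\|C\|^\vee$, and its Frobenius norm by $\|C\|_F$. On $\C^{n\times n}$, the numerical radius and the norm dual to it are
\begin{equation}\label{defr}
r(C)=\max_{\|\x\|=1}|\x^*C\x|,\qquad r^\vee(C)=\max_{r(F)\le 1}\Re\tr F^*C.
\end{equation}

This note gives a simpler proof of the main result of Friedland and Li \cite{FL23}, which expresses both norms as values of semidefinite programs (SDP):
\begin{equation}\label{SDPr}
r(C)=\min\left\{c\in\R:\,\begin{bmatrix} cI_n+Z&C\\C^*&cI_n-Z\end{bmatrix}\succeq 0,\ Z\in\rH_n\right\},
\end{equation}
\begin{equation}\label{SDPrvee}
r^\vee(C)=\min\left\{\tr X:\,\begin{bmatrix} X&C\\C^*&X\end{bmatrix}\succeq 0,\ X\in\rH_n\right\}.
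\end{equation}
Formula \eqref{SDPr} goes back to Ando \cite[Lemma 1]{And73}, and \eqref{SDPrvee} to Mathias \cite[Corollary 4.3]{Mat93}.

The difficulty is to produce $Z$ when $c=r(C)$. Ando, whose theorem covers Hilbert space operators, obtains it as a monotone limit built from a unitary $2$-dilation; see the exposition in \cite[Section 5]{Arg17}. Later proofs use shorted operators \cite{Bun88}, Arveson's extension theorem \cite[Theorem 3.5.1]{Bha07}, or the operator Fej\'er--Riesz theorem \cite{BJ23}. Friedland and Li begin with \eqref{SDPrvee}. They reduce to an invertible $X$, write the contraction $X^{-1/2}CX^{-1/2}$ as the mean of two unitaries, and diagonalize these. The existence of $Z$ then comes from strong SDP duality under Slater's condition.

Here $Z$ is constructed directly, in $n$ steps (Lemma \ref{square}). The idea is to complete a square in the hermitian form $Q(z)=P-zC-\bar zC^*\succeq0$, where $|z|=1$. For a general pivot vector $\x$ this introduces the denominator $\x^*Q(z)\x$. But if $Q(1)\x=\0$, the denominator is a constant times $|1-z|^2$, and $|1-z|^2$ also divides the numerator. What remains is a form of the same kind in one dimension less. No dilation, limit of operators, matrix factorization or duality theorem enters the construction. Both formulas follow from it in a few lines (Theorem \ref{main}). Separation of convex sets is used once, and only for \eqref{SDPrvee}.

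The statement of Lemma \ref{square} is known: it is a version of Ando's theorem, and of the matrix Fej\'er--Riesz theorem in degree one. Its real counterpart is Calder\'on's theorem on biquadratic forms \cite{Cal73}. The ingredients of the proof also have precedents. Lowering a nonnegative form until it has a zero, and then removing a square, is a classical device, used for ternary quartics by Choi and Lam \cite{CL77}. Gaussian elimination on matrix polynomials appears in \cite{Eph10,Zal15}, where it creates denominators that have to be removed afterwards. Our update of $C$ is Wedderburn's rank-one reduction \cite{Wed34}. What seems to be new is the proof of \eqref{SDPr} through a pivot that leaves no denominator.

Sections \ref{sec:comp} and \ref{sec:appl} derive the two consequences of \eqref{SDPr} and \eqref{SDPrvee} given in \cite{FL23}. The arguments there are condensed versions of those of Friedland and Li.

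\section{Convexity and semidefinite programming}\label{sec:prelim}
\subsection{Three standard facts}
For $M\succeq0$ the Cauchy--Schwarz inequality $|\y^*M\x|^2\le(\x^*M\x)(\y^*M\y)$ can be written as
\begin{equation}\label{CS}
(M\x)(M\x)^*\preceq(\x^*M\x)\,M.
\end{equation}
In particular, $\x^*M\x=0$ forces $M\x=\0$. Second, $\tr MN\ge0$ whenever $M,N\succeq0$. Third, a nonempty compact convex set $\rK\subset\C^{n\times n}$ is the intersection of its supporting half-spaces:
\begin{equation}\label{support}
\rK=\{Y:\,\Re\tr F^*Y\le h(F)\text{ for all }F\},\quad h(F)=\max_{Y\in\rK}\Re\tr F^*Y.
\end{equation}

\subsection{Complexity of semidefinite programs}
The next result is needed only for the statements on running time. It is due to Gr\"otschel, Lov\'asz and Schrijver \cite{GLS81} for the ellipsoid method and to de~Klerk and Vallentin for the interior point method; see \cite[Theorems 1.1 and 7.1]{dKV16}. Let $\rB(Y_0,R)$ be the closed Frobenius ball of radius $R$ about $Y_0$.

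\begin{theorem}\label{solve}
Let $\cA$ be an affine space of real symmetric matrices, given by rational linear equations, and put $\cF=\{Y\in\cA:Y\succeq0\}$. Let a rational positive definite $Y_0\in\cA$ and an integer $R\ge1$ be given with
\[
\cA\cap\rB(Y_0,1)\subseteq\cF\subseteq\rB(Y_0,R).
\]
For a rational symmetric $A_0$ and a rational $\varepsilon>0$, the number $\min_{Y\in\cF}\tr A_0Y$ can be computed within $\varepsilon$ in time polynomial in $|\log\varepsilon|$ and the bit size of the data. Both the ellipsoid method and the short step primal interior point method with Diophantine approximation achieve this.
\end{theorem}

In \cite[Theorem 7.1]{dKV16} the error is measured relative to the range of the objective on $\cF$. That range has length at most $2R\|A_0\|_F$, so rescaling $\varepsilon$ gives the form above.

\section{The norm $r(\cdot)$ and its dual}\label{sec:main}
Throughout this section $z$ ranges over the unit circle.

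\begin{lemma}\label{square}
Let $P\in\rH_n$ and $C\in\C^{n\times n}$ satisfy
\[
Q(z):=P-zC-\bar zC^*\succeq0\quad\text{for all }z.
\]
Then $P=A+B$ for some $A,B\in\rH_n$ with $\begin{bmatrix}A&C\\C^*&B\end{bmatrix}\succeq0$.
\end{lemma}

\begin{proof}
We use induction on $n$, with nothing to prove for $n=0$. Let $t\ge0$ be the minimum of $\x^*Q(z)\x$ over all unit vectors $\x$ and all $z$, and fix a minimizing pair $(\x,z_0)$. We may replace $(P,C)$ by $(P-tI_n,z_0C)$, because the block matrix stays positive semidefinite when $tI_n$ is added to $A$ and $C$ is multiplied by a scalar of modulus one.

Now $\x^*Q(z)\x=\x^*P\x-2\Re(z\,\x^*C\x)$ takes its minimum value $0$ at $z=1$. Hence $\gamma=\x^*C\x$ is real and nonnegative, and $Q(1)\x=\0$. Substituting $P\x=C\x+C^*\x$ gives
\begin{equation}\label{pivot}
Q(z)\x=(1-z)(C\x-\bar zC^*\x),\qquad \x^*Q(z)\x=\gamma\,|1-z|^2.
\end{equation}
If $\gamma>0$, put $\ba=C\x/\sqrt\gamma$ and $\bb=C^*\x/\sqrt\gamma$. Then
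\begin{equation}\label{reduce}
Q_1(z):=Q(z)-(\ba-\bar z\bb)(\ba-\bar z\bb)^*\succeq0,\qquad Q_1(z)\x=\0.
\end{equation}
Indeed, the inequality is \eqref{CS} for $M=Q(z)$, divided by $\gamma|1-z|^2$, and it extends to $z=1$ by continuity. The equality follows from \eqref{pivot} and $(\ba-\bar z\bb)^*\x=\sqrt\gamma\,(1-z)$. If $\gamma=0$, then $\x^*Q(z)\x=0$ for all $z$, so \eqref{reduce} holds with $\ba=\bb=\0$.

Expanding the square, $Q_1(z)=P_1-zC_1-\bar zC_1^*$ with
\[
P_1=P-\ba\ba^*-\bb\bb^*,\qquad C_1=C-\ba\bb^*.
\]
As $Q_1(z)\x=\0$ for all $z$, the coefficients $P_1,C_1,C_1^*$ annihilate $\x$. So they are operators on $\x^\perp$, extended by zero. The induction hypothesis on $\x^\perp$ gives a splitting $P_1=A_1+B_1$, which we also extend by zero, and the required matrix is
\[
\begin{bmatrix}A&C\\C^*&B\end{bmatrix}
=\begin{bmatrix}A_1&C_1\\C_1^*&B_1\end{bmatrix}
+\begin{bmatrix}\ba\\\bb\end{bmatrix}\begin{bmatrix}\ba\\\bb\end{bmatrix}^*\succeq0.\qedhere
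\]
\end{proof}

\begin{theorem}\label{main}
Formulas \eqref{SDPr} and \eqref{SDPrvee} are valid for every $C\in\C^{n\times n}$, and both minima are attained.
\end{theorem}

\begin{proof}
Consider the set
\[
\rK=\left\{Y\in\C^{n\times n}:\,\begin{bmatrix}X&Y\\Y^*&X\end{bmatrix}\succeq0\text{ for some }X\in\rH_n\text{ with }\tr X=1\right\}.
\]
The block matrices that occur here form a compact convex set, so $\rK$ is compact and convex. Let $h$ be as in \eqref{support}. We claim that every pair $(c,Z)$ feasible in \eqref{SDPr} satisfies
\begin{equation}\label{chain}
r(C)\le h(C)\le c.
\end{equation}
The first inequality holds because $z\x\x^*\in\rK$ for every unit vector $\x$ and every $z$, with $X=\x\x^*$. For the second, take $Y\in\rK$ with its $X$. Changing the sign of $Y$ preserves positivity, so
\[
0\le\tr\left(\begin{bmatrix}cI_n+Z&C\\C^*&cI_n-Z\end{bmatrix}
\begin{bmatrix}X&-Y\\-Y^*&X\end{bmatrix}\right)=2c-2\Re\tr C^*Y.
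\]

By \eqref{defr}, Lemma \ref{square} applies with $P=2r(C)I_n$. It shows that $c=r(C)$ is feasible, with $Z=(A-B)/2$. Together with \eqref{chain} this proves \eqref{SDPr}, and also that $h(C)=r(C)$ for every $C$.

Therefore \eqref{support} reads $\rK=\{Y:r^\vee(Y)\le1\}$. Taking $Y=C/s$, we see that \eqref{SDPrvee} has a feasible $X$ of trace $s>0$ exactly when $s\ge r^\vee(C)$. Trace $0$ is feasible exactly when $C=0$, and a negative trace never is. This proves \eqref{SDPrvee}.
\end{proof}

For example, let $C=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$, so that $r(C)=1$ and $P=2I_2$. The pivot $\x=(1,1)^\top/\sqrt2$ gives $\ba=(\sqrt2,0)^\top$, $\bb=(0,\sqrt2)^\top$ and $P_1=C_1=0$. The construction returns $Z=\diag(1,-1)$.

\section{Poly-time computation of $r(C)$ and $r^\vee(C)$}\label{sec:comp}
For a rectangular matrix $F$ put $S(F)=\left[\begin{smallmatrix}0&F\\F^*&0\end{smallmatrix}\right]$. The extreme eigenvalues of $S(F)$ are $\pm\|F\|$. The following is \cite[Theorem 4.1]{FL23}.

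\begin{theorem}\label{poly}
For $C$ with entries in $\Q[\bi]$ and rational $\varepsilon>0$, either method of Theorem \ref{solve} computes $r(C)$, $r^\vee(C)$, $\|C\|$ and $\|C\|^\vee$ within $\varepsilon$, in time polynomial in $n$, $|\log\varepsilon|$ and the bit size of $C$.
\end{theorem}

\begin{proof}
Each norm is a multiple of $\mu=\min\{\tr M:M\in S(C)+\rL,\ M\succeq0\}$ for a real subspace $\rL\subset\rH_{2n}$ that contains $I_{2n}$. With $c\in\R$ and $X,Y,Z\in\rH_n$ the four cases are:
\[
\begin{array}{l|l}
\text{elements of }\rL&\mu\\\hline
\diag(cI_n+Z,\,cI_n-Z)&2n\,r(C)\\
\diag(X,X)&2\,r^\vee(C)\\
cI_{2n}&2n\,\|C\|\\
\diag(X,Y)&2\,\|C\|^\vee
\end{array}
\]
The first two rows are Theorem \ref{main}, and the third is immediate. For the last, take a singular value decomposition $C=\sum_{j=1}^n\sigma_j\bu_j\bv_j^*$ and put $\bw_j^\pm=\left[\begin{smallmatrix}\bu_j\\\pm\bv_j\end{smallmatrix}\right]$. Every feasible $M$ satisfies $0\le\sum_j(\bw_j^-)^*M\bw_j^-=\tr M-2\|C\|^\vee$, and $M=\sum_j\sigma_j\bw_j^+(\bw_j^+)^*$ gives equality.

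For $M=M_1+\bi M_2\in\rH_{2n}$ with $M_1,M_2$ real, the real symmetric matrix $\widehat M=\left[\begin{smallmatrix}M_1&-M_2\\M_2&M_1\end{smallmatrix}\right]$ has the eigenvalues of $M$, each repeated twice. Put $N=4n+1$ and $\omega=1+\lceil\sum_{j,k}(|\Re c_{jk}|+|\Im c_{jk}|)\rceil\ge1+\|C\|$, and let
\begin{gather*}
\cA=\{\diag(\widehat M,t):\,M\in S(C)+\rL,\ 2\tr M+t=N\omega\},\\
Y_0=\omega I_N+\diag(\widehat{S(C)},0)\in\cA.
\end{gather*}
Since $Y_0\succeq I_N$, we have $\cA\cap\rB(Y_0,1)\subseteq\cF$. The Frobenius norm of a member of $\cF$ is at most its trace $N\omega$, so $\cF\subseteq\rB(Y_0,2N\omega)$. Finally $\mu\le2n\omega$, so the constraint $t\ge0$ excludes no optimal $M$. Theorem \ref{solve} with $A_0=\frac12\diag(I_{4n},0)$ now computes $\mu$.
\end{proof}

\section{Applications}\label{sec:appl}
Let $\cT=[t_{ijk}]$ be a real $2\times m\times n$ tensor with slices $F_i=[t_{ijk}]_{j,k}\in\R^{m\times n}$. Its spectral norm $\|\cT\|_\sigma$ is the maximum of $|\sum t_{ijk}x_iy_jz_k|$ over real unit vectors $\x,\y,\z$. Its nuclear norm $\|\cT\|_*$ is the dual norm with respect to the entrywise inner product $\langle\cdot,\cdot\rangle$. The following is \cite[Theorem 5.3]{FL23}.

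\begin{theorem}
Put $C_\cT=S(F_1)+\bi S(F_2)$. Then $\|\cT\|_\sigma=r(C_\cT)$ and $\|\cT\|_*=\frac12r^\vee(C_\cT)$. For rational $\cT$ both norms can therefore be approximated in polynomial time.
\end{theorem}

\begin{proof}
The hermitian part of $e^{-\bi\theta}C_\cT$ is $S(\cos\theta\,F_1+\sin\theta\,F_2)$. Maximizing its largest eigenvalue over $\theta$ gives
\[
r(C_\cT)=\max_\theta\|\cos\theta\,F_1+\sin\theta\,F_2\|=\|\cT\|_\sigma.
\]
Let $J=\diag(I_m,-I_n)$. The commuting involutions $E\mapsto E^\top$ and $E\mapsto-JEJ$ preserve both $r(E)$ and $\Re\tr E^*C_\cT$. Their common fixed points are exactly the matrices $C_\cG$, with $\cG$ a real $2\times m\times n$ tensor. Averaging over the group they generate shows that the maximum defining $r^\vee(C_\cT)$ is attained at such a matrix. Since $\Re\tr C_\cG^*C_\cT=2\langle\cG,\cT\rangle$ and $r(C_\cG)=\|\cG\|_\sigma$, that maximum is $2\|\cT\|_*$. The last assertion follows from Theorem \ref{poly}.
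\end{proof}

\end{document}
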